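# HOW CONJUGATE-PAIR N-WAY DATA FORCE R-FACTOR PARAFAC DEGENERACY FOR EVERY R FROM 2 TO N−1

Claude

*Autonomous unpublished manuscript*

We study real least-squares PARAFAC fits to an $N$-way array, $N\ge3$, that is the real part of a complex rank-one array, where each complex loading vector has linearly independent real and imaginary parts. Theorem 1 shows that every such array, and every array sufficiently near it, lacks a best $R$-factor fit for all $R=2,\dots,N-1$. As the error approaches its infimum, all $R$ factors diverge, become collinear in every mode, and alternate in sign. We find the exact exponent of the slowest possible divergence. Theorem 2 gives the value of the infimum for the unperturbed arrays.

## 1. INTRODUCTION

Theorem 1 of Kruskal, Harshman, and Lundy (1989) concerns rank-3 three-way data with a $2\times2\times2$ core. It asserts that no two-factor PARAFAC solution is optimal, and that along a minimizing sequence the two factors become large, collinear and opposite. One such array was solved by ten Berge, Kiers, and de Leeuw (1988). De Silva and Lim (2008) proved the nonexistence in general and showed that it occurs on an open set of data. Krijnen, Dijkstra, and Stegeman (2008) showed that nonexistence forces divergence and near linear dependence.

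Less is known about larger groups of diverging factors. Paatero (2000) constructed examples. Stegeman (2006, 2013) studied generic arrays with two slices, in part under a conjectured second-order condition. Stegeman and De Lathauwer (2011) proved that three diverging factors become proportional for almost all *limit arrays*, and gave a partial argument for larger groups. For arrays of any order, Seigal and Sturmfels (2017) described the closure of the set of real rank at most two. Hackbusch (2022) determined the minimal divergence when the data themselves have border rank two. Over the complex numbers, best approximations exist for almost all data (Qi, Michałek, and Lim, 2020).

We extend the 1989 theorem to every order $N$ and to every number of factors from two up to one less than the rank. As in the original, the hypothesis concerns the core, and the loading matrices are arbitrary apart from having full column rank. To our knowledge, no earlier result gives open sets of data on which, for a prescribed $R\ge3$, every minimizing sequence must consist of one collinear group of $R$ diverging factors.

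## 2. PRELIMINARIES

*Notation:* Arrays have size $I_1\times\dots\times I_N$. Arrays and ranks are real unless stated otherwise, and $\|\cdot\|^2$ is the sum of squares. An *$R$-factor solution* consists of terms $T_r=a_{1r}\otimes\dots\otimes a_{Nr}$, $r=1,\dots,R$, where $a_{jr}$ is column $r$ of the $j$th loading matrix. Its fitted array is $Y=\sum_rT_r$. Put

$$q_R(X)=\inf_Y\|X-Y\|^2,\qquad q_0(X)=\|X\|^2 .$$

Being a squared distance to a set, $q_R$ is continuous. If $q_{R-1}(X)>0$, then $q_R(X)<q_{R-1}(X)$, because an extra term can remove the largest residual entry. When a mode has been specified, $X(u)$ denotes the contraction of $X$ with the vector $u$ in that mode.

A *pair array* of order $N\ge1$ is an array

$$X=\operatorname{Re}(c\,z_1\otimes\dots\otimes z_N),\qquad 0\ne c\in\mathbb C,\quad z_j\in\mathbb C^{I_j},$$

in which $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$ span a plane $\Pi_j$ for every $j$. Equivalently, $X$ satisfies the $N$-mode factor analysis model with loading matrices of rank 2 and core $G_{s_1\dots s_N}=\operatorname{Re}\,i^{s_1+\dots+s_N}$, $s_j\in\{0,1\}$. By moving scalars into $c$ we always arrange that

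$$z_j=\cos\gamma_j\,x_j+i\sin\gamma_j\,y_j,\qquad 0<\gamma_j\le\pi/4,$$

with $x_j,y_j$ orthonormal. We write $e_j=\cos2\gamma_j$ and $d_j=\sin2\gamma_j$. Contracting a pair array with a nonzero vector of $\Pi_j$ gives a pair array with the remaining $z$'s and a new $c$. Projecting all columns of a solution onto the planes does not increase its error, so $q_R(X)$ can be computed within the planes.

We also need divided differences (see de Boor, 2005). Let $\Gamma(t)=b_1(t)\otimes\dots\otimes b_N(t)$, where the $b_j$ are real vector polynomials. For distinct $t_1,\dots,t_R$ with mean $\bar t$, let $V=\sum_r(t_r-\bar t)^2$, and let $\Gamma_k$ be the $k$th Taylor coefficient of $\Gamma$ at $\bar t$. Then

$$\sum_{r}\frac{\Gamma(t_r)}{\prod_{s\ne r}(t_r-t_s)}=\Gamma_{R-1}+\tfrac12V\,\Gamma_{R+1}+O(V^{3/2}),\tag{1}$$

uniformly for bounded degrees, coefficients and nodes. Indeed, the divided difference of $(t-\bar t)^k$ is the complete symmetric polynomial of degree $k-R+1$ in the $t_r-\bar t$.

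Using subsets of the nodes, we see that $\Gamma_0,\dots,\Gamma_{R-1}$ are all limits of linear combinations of the same $R$ arrays $\Gamma(t_r)$. Therefore, for any scalars $w_k$, or any vectors $w_k$ in an additional mode,

$$\sum_{k<R}w_k\otimes\Gamma_k\ \text{ is a limit of $R$-factor arrays.}\tag{2}$$

## 3. R-FACTOR DEGENERACIES: A CONNECTION WITH CONJUGATE PAIRS

The *excess* of an $R$-factor solution for data $X'$ is $\varepsilon=\|X'-Y\|^2-q_R(X')$. By an *$R$-factor degeneracy* we mean the following behavior as $\varepsilon\to0$:

(i) All $R$ terms become large while their sum stays bounded.

(ii) In every mode, the $R$ columns become collinear.

(iii) In a suitable order, the terms alternate in sign.

> *Theorem 1:* Let $X$ be a pair array of order $N\ge3$. There are a constant $C$ and a neighborhood $U$ of $X$, in the space of all arrays of the same size, such that the following hold for every $X'\in U$ and every $R$ with $2\le R\le N-1$.
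>
> (a) The infimum $q_R(X')$ is positive and is not attained.
>
> (b) Every $R$-factor solution with excess $\varepsilon\le1/C$ satisfies
> $$\|T_r\|\ge C^{-1}\varepsilon^{-(R-1)/2}\qquad\text{for all }r=1,\dots,R.$$
> The exponent is exact: there are solutions with arbitrarily small $\varepsilon$ for which all $\|T_r\|\le C\varepsilon^{-(R-1)/2}$.
>
> (c) In every $R$-factor solution with $\varepsilon\le1/C$, any two columns of the same loading matrix have a cosine of absolute value at least $1-C\varepsilon$. The factors can be numbered so that the product over the $N$ modes of the cosines between columns $r$ and $s$ has sign $(-1)^{r-s}$.

The range of $R$ cannot be enlarged. A best one-factor fit always exists, and $X$ has rank $N$ by Corollary 2a below. Note that the arrays $X'$ need not have a small core.

> *Corollary:* If a real array $X$ of any order is a limit of complex arrays of rank at most 2, then it has no best $R$-factor fit for any $R$ with $2\le R<\operatorname{rank}(X)$.

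Every array with a $2\times2\times2$ core satisfies this hypothesis, so the corollary contains the nonexistence statement of 1989. For $N=3$ and $R=2$, the sign rule in (c) is their rule $\lambda_a\lambda_b\lambda_c=-1$. Three-factor degeneracies first appear here at $N=4$. We make no claim about three-factor degeneracies of three-way arrays.

Part (c) is phrased in terms of cosines because the normalized columns need not converge. If all $e_j=0$, rotating the planes through angles with sum zero leaves $X$ unchanged, and a different such rotation may be applied to each member of a minimizing sequence.

Theorem 1 and its corollary are proved in Section 5.

## 4. THE VALUE OF THE INFIMUM

Contracting with a vector orthogonal to one column removes one factor. This is the substitution method of algebraic complexity theory, which goes back to Pan (1966). It gives a lower bound on $q_R$, and the next theorem shows that for pair arrays the bound is exact.

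Define the *$R$-phase* $\varphi$ of a pair array, modulo $\pi$, by

$$c=\pm|c|\,i^{1-R}\exp(-i\varphi).$$

It equals the $(R-1)$-phase minus $\pi/2$. The reflections $y_j\mapsto-y_j$ preserve every $q_R$, replace $c$ by $\bar c$, and negate every phase. So it suffices to evaluate $q_R$ for $0\le\varphi\le\pi/2$.

> *Theorem 2:* Let $X$ be a pair array of order $N$, and let $1\le R\le N-1$.
>
> (a) For every mode $j$,
> $$q_R(X)=\min\,\{q_R(X(v))+q_{R-1}(X(u))\},\tag{3}$$
> where the minimum is over orthonormal bases $(v,u)$ of $\Pi_j$.
>
> (b) Suppose the $R$-phase is $\varphi\in[0,\pi/2]$. Consider the solutions $\sigma_1,\dots,\sigma_N\in[0,\pi]$, $\delta\in[0,\pi/2)$ of
> $$e_j\sin\sigma_j=\sin\delta\ \ \text{for all }j,\qquad \tfrac12\sum_j(\sigma_j-\delta)+R\delta=\varphi .\tag{4}$$
> Put $p_j=\frac12(1-e_j\cos\sigma_j/\cos\delta)$ and $\sum_kP_kt^k=\prod_j(1-p_j+p_jt)$. Then $q_R(X)$ is the least value of
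> $$|c|^2\sum_{k>R}P_k\sin^2\!\big((k-R)(\tfrac\pi2+\delta)\big)\tag{5}$$
> over these solutions. If the $e_j$ are distinct and positive and $\varphi<\pi/2$, then (4) has exactly one solution.

For example, if $N=3$ and all $e_j=0$, we get $q_2(X)=\|X\|^2/4$, in agreement with ten Berge et al. (1988).

Given orthonormal bases $(v_j,u_j)$ of the planes and a set $S$ of modes, let $X_S$ be the contraction of $X$ with $u_j$ for $j\in S$ and with $v_j$ for $j\notin S$.

> *Corollary 2a:* A pair array of order $N\ge2$ has rank $N$. For any mode $k$, $q_{N-1}(X)$ is the least squared length of a contraction of $X$ with unit vectors $u_j\in\Pi_j$, $j\ne k$. It is positive.
>
> *Corollary 2b:* For a pair array, any such bases and any $R\ge0$, we have $q_R(X)\le\sum_{|S|\ge R}X_S^2$.

The $N$-term representation is known. It is the identity for the sine of a sum found by Beylkin and Mohlenkamp (2002); see also Mohlenkamp and Monzón (2005).

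*Proof of Theorem 2:* We construct a one-parameter family of approximations and prove, by induction on the order $n$, that it contains an optimal one.

**Step 1: Aligned frames.** In one mode, dropping the index $j$, a *frame* is a basis $v=\cos\theta\,x+\sin\theta\,y$, $u=-\sin\theta\,x+\cos\theta\,y$. Write $z=\alpha v+i\beta u$. Direct calculation gives

$$2\alpha\beta=d\cos2\theta+i\sin2\theta,\qquad 2\bar\alpha\beta=d+ie\sin2\theta,\qquad |\alpha|^2-|\beta|^2=e\cos2\theta .$$

Let $\sigma$ and $\delta$ be the continuous arguments of $\alpha\beta$ and $\bar\alpha\beta$ that vanish at $\theta=0$. Then $\theta\mapsto\sigma$ is an odd increasing diffeomorphism of $\mathbb R$, so $\sigma$ specifies the frame. Moreover $|\delta|<\pi/2$, and

$$\sin\delta=e\sin\sigma,\quad \arg\alpha=\frac{\sigma-\delta}2,\quad\arg\beta=\frac{\sigma+\delta}2,\quad p:=|\beta|^2=\frac12\Big(1-\frac{e\cos\sigma}{\cos\delta}\Big)\in(0,1).$$

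With a frame in each mode and $P(S)=\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j)$, we obtain

$$X_S=\sqrt{P(S)}\,\operatorname{Re}\Big[c\,i^{|S|}\exp i\Big(\tfrac12\sum_j(\sigma_j-\delta_j)+\sum_{j\in S}\delta_j\Big)\Big].\tag{6}$$

Call the frames *aligned* if all $\delta_j$ have a common value $\delta$. In that case put

$$\Phi_k=\tfrac12\sum_j(\sigma_j-\delta)+k\delta,\qquad \ell_k=\operatorname{Re}\big(c\,i^k\exp(i\Phi_k)\big),$$

$$\tilde v_j=\sqrt{1-p_j}\,v_j,\qquad\tilde u_j=\sqrt{p_j}\,u_j,\qquad \sum_kW_kt^k=\bigotimes_j(\tilde v_j+t\tilde u_j).$$

The $W_k$ are orthogonal, $\|W_k\|^2=P_k$, and $X=\sum_k\ell_kW_k$. The squared distance from $X$ to $L_R=\operatorname{span}(W_0,\dots,W_{R-1})$ is therefore

$$B_R=\sum_{k\ge R}P_k\ell_k^2=\sum_{|S|\ge R}X_S^2\ \ge\ q_R(X),\tag{7}$$

where the inequality follows from (2). We have $\ell_R=0$ exactly when $\Phi_R\equiv\varphi\pmod\pi$. In that case, with a sign independent of $k$,

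$$\ell_k=\pm|c|\sin\big((k-R)(\tfrac\pi2+\delta)\big),\tag{8}$$

and $B_R$ equals (5). Thus every solution of (4) gives an upper bound on $q_R(X)$.

**Step 2: A curve of aligned frames.** Until Step 5, assume that the $e_j$ are distinct and positive. Number the modes so that $e_1$ is smallest, and let $s_j(\delta)=\arcsin(\sin\delta/e_j)$. For $-\pi\le\sigma\le\pi$, define aligned frames by

$$\sigma_1=\sigma,\qquad\delta=\arcsin(e_1\sin\sigma),\qquad\sigma_j=s_j(\delta)\quad(j\ge2).$$

They depend smoothly on $\sigma$. Each $P_k$ is even in $\sigma$, each $\Phi_k$ is odd, and $\Phi_k(\pi)=\pi/2$.

> *Lemma 1:* Let $k\ge1$.
>
> (i) $\Phi_k$ has positive derivative on $[0,\pi/2]$.
>
> (ii) On $\pi/2<\sigma<\pi$, regard $\zeta=\pi/2-\Phi_k$ as a function of $\delta$. Wherever $\zeta\ge0$, we have $d\zeta/d\delta>0$ and $d\zeta/d\delta\ge\zeta/(\sin\delta\cos\delta)$.
>
> (iii) There is $\omega_k\in(0,\pi]$ such that $\Phi_k$ increases strictly from $0$ to $\pi/2$ on $[0,\omega_k]$ and exceeds $\pi/2$ on $(\omega_k,\pi)$.
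>
> (iv) If $n\ge2$ and $\varphi<\pi/2$, any solution of (4) is the point of the curve with $\sigma\in[0,\omega_R)$ and $\Phi_R(\sigma)=\varphi$.

*Proof.* Put $\nu=\sec^2\delta$. For $0\le\sin\delta<e_j$,

$$s_j'(\delta)=(1-d_j^2\nu)^{-1/2}=1+\sum_{m\ge1}C_md_j^{2m}\nu^m,\qquad C_m>0 .$$

Part (i) follows, since $\Phi_k=\sigma/2+(k-\frac12)\delta+\frac12\sum_{j\ge2}(s_j-\delta)$.

For $\sigma>\pi/2$ we have $\sigma=\pi-s_1$, so

$$\zeta=\tfrac12(s_1-\delta)-\tfrac12\sum_{j\ge2}(s_j-\delta)-(k-1)\delta .$$

Hence $g(\delta):=\cos^2\delta\;d\zeta/d\delta=\sum_{m\ge0}g_m\nu^{m-1}$, where

$$g_0=1-k,\qquad g_m=\tfrac12C_m\Big(d_1^{2m}-\sum_{j\ge2}d_j^{2m}\Big)\quad(m\ge1).$$

Since $d_1$ is strictly largest, there is $m_0\ge1$ with $g_m\le0$ for $m<m_0$ and $g_m>0$ for $m\ge m_0$. So $\nu^{1-m_0}g$ is strictly increasing. If $g(\delta)\le0$, then $g<0$ on $[0,\delta)$, and $\zeta(\delta)<\zeta(0)=0$. If $g(\delta)>0$, then $g\le g(\delta)$ on $[0,\delta]$, and integration gives $\zeta(\delta)\le g(\delta)\tan\delta$. This proves (ii).

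Because $\delta$ decreases with $\sigma$ on $(\pi/2,\pi)$, parts (i) and (ii) show that $d\Phi_k/d\sigma>0$ at every point of $[0,\pi)$ where $\Phi_k\le\pi/2$. This gives (iii).

In (iv), $\sin\sigma_j\ge\sin\delta$ implies $\sigma_j\ge\delta$. So (4) gives $\sigma_j+\sigma_l\le2\varphi<\pi$ for any two modes $j\ne l$. If $\sigma_j>\pi/2$, then $\sin\sigma_l<\sin\sigma_j$ and hence $e_l>e_j$ for every $l\ne j$, so $j=1$. The frames thus lie on the curve, and (iii) applies. ∎

Write $B_R(\sigma;X)$ for (7) along the curve. Write $B_R(\sigma,\varphi)$ when $|c|=1$ and the $R$-phase is $\varphi$. This is a linear combination of $1,\cos2\varphi,\sin2\varphi$, and $B_R(-\sigma,\varphi)=B_R(\sigma,-\varphi)$. Hence, for some function $\kappa$,

$$B_R(-\sigma,\varphi)-B_R(\sigma,\varphi)=\kappa(\sigma)\sin2\varphi .\tag{9}$$

Differentiating the frames gives

$$X_S'=\sum_{j\notin S}\theta_j'X_{S\cup j}-\sum_{j\in S}\theta_j'X_{S\setminus j}.$$

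In the derivative of $\sum_{|S|\ge R}X_S^2$, everything cancels except $-2\sum_{|S|=R}\sum_{j\in S}\theta_j'X_SX_{S\setminus j}$. By (6),

$$\partial_\sigma B_R(\sigma,\varphi)=\mu(\sigma)\sin(\Phi_R-\varphi)\cos(\Phi_{R-1}-\varphi),\tag{10}$$

where $\mu$ is continuous and does not depend on $\varphi$. Both $\kappa$ and $\mu$ depend on $R$.

Our induction hypothesis is the following.

> $(A_n)$: For pair arrays of order $n$ with distinct positive $e_j$, for $1\le R\le n$ and $|\sigma|\le\omega_R$, if $X$ has $R$-phase $\Phi_R(\sigma)$, then $q_R(X)=B_R(\sigma;X)$.

By Lemma 1(iii) this covers every phase. By reflection it needs checking only for $\sigma\ge0$. The case $R=n$ is immediate from (7), because then $B_R=0$. In particular, $(A_1)$ holds.

**Step 3: Comparing different phases.** Part (ii) of the next lemma is the central point. It says that the space $L_R$ chosen for one value of $c$ fits the array with any other value of $c$ at least as well as $R-1$ freely chosen factors do.

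> *Lemma 2:* Assume $(A_n)$, and let $1\le R\le n$.
>
> (i) $\mu\ge0$ and $\kappa\ge0$ on $[0,\omega_R]$.
>
> (ii) $B_R(\sigma;X)\le q_{R-1}(X)$ for all $|\sigma|\le\omega_R$ and all $c$.

*Proof.* (i) Let $0<\sigma<\omega_R$ and $\varphi=\Phi_R(\sigma)\in(0,\pi/2)$. By $(A_n)$ and (7), $\sigma$ minimizes $B_R(\cdot,\varphi)$ over the whole curve. So (9) gives $\kappa(\sigma)\ge0$. Just to the right of $\sigma$, both trigonometric factors in (10) are positive, so $\mu(\sigma)\ge0$. The endpoints follow by continuity.

(ii) This is trivial for $R=1$. Let $R\ge2$. By scaling and reflection, assume that $|c|=1$ and that the $(R-1)$-phase is $\psi\in[0,\pi/2]$. The $R$-phase is then $-\eta$, where $\eta=\pi/2-\psi$. Put $b(\sigma)=B_R(\sigma,-\eta)$.

Choose $\tau\in[0,\omega_{R-1}]$ with $\Phi_{R-1}(\tau)=\psi$. There $\ell_{R-1}=0$, so $(A_n)$ gives

$$q_{R-1}(X)=B_{R-1}(\tau;X)=b(\tau).$$

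By (9) and (i), $b(-\sigma)\le b(\sigma)$ on $[0,\omega_R]$. By (10),

$$b'=\mu\cos(\Phi_R-\psi)\sin(\psi-\Phi_{R-1}).$$

On $[0,\omega_R]\subseteq[0,\omega_{R-1}]$, the first two factors are nonnegative and the third has the sign of $\tau-\sigma$. Thus the maximum of $b$ on $[-\omega_R,\omega_R]$ is attained at $\min(\tau,\omega_R)$. It remains to prove $b(\omega_R)\le b(\tau)$ when $\tau>\omega_R$.

On $(\omega_R,\tau)$ put $\xi=\Phi_R-\pi/2$ and $\zeta=\pi/2-\Phi_{R-1}$. Then $\xi>0$, $\zeta>\eta\ge0$, and $\xi+\zeta=\delta<\pi/2$. The function

$$F(\sigma)=B_R(\sigma,\pi/2)-B_R(\omega_R,\pi/2)$$

is nonnegative by $(A_n)$ and (7). By (10), $F'=\mu\sin\xi\cos\zeta$ and $b'=\rho F'$, where

$$\rho=\frac{\cos(\xi+\eta)\sin(\zeta-\eta)}{\sin\xi\cos\zeta}>0,\qquad
d\log\rho=\cos\eta\left[\frac{d\zeta}{\cos\zeta\sin(\zeta-\eta)}-\frac{d\xi}{\sin\xi\cos(\xi+\eta)}\right].$$

We claim that $\rho$ is nonincreasing in $\sigma$. For $\sigma\le\pi/2$ this follows from Lemma 1(i). For $\sigma>\pi/2$ we need $d\rho/d\delta\ge0$. Since $d\xi=d\delta-d\zeta$, this amounts to

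$$(1+\Lambda)\frac{d\zeta}{d\delta}\ge1,\qquad \Lambda=\frac{\sin\xi\cos(\xi+\eta)}{\cos\zeta\sin(\zeta-\eta)} .$$

The identity $\cos(\xi+\eta)\sin\zeta-\sin(\zeta-\eta)\cos\xi=\sin\eta\cos\delta\ge0$ gives $\Lambda\ge\sin2\xi/\sin2\zeta$. Therefore

$$1+\Lambda\ \ge\ \frac{\sin\delta\cos(\xi-\zeta)}{\sin\zeta\cos\zeta}\ \ge\ \frac{\sin\delta\cos\delta}{\zeta},$$

and Lemma 1(ii) with $k=R-1$ proves the claim.

Each set $\{\rho>t\}$ is thus an initial subinterval of $(\omega_R,\tau)$. The integral of $F'$ over it is a value of $F$, and so is nonnegative. Since $\rho F'=b'$ is bounded, Fubini's theorem gives

$$b(\tau)-b(\omega_R)=\int_0^\infty\!\!\int_{\{\rho>t\}}F'\,d\sigma\,dt\ \ge0 .\qquad∎$$

**Step 4: Adding a mode.** Assume $(A_n)$. Let $X$ have order $n+1$, and let $1\le R\le n$. Single out any mode and call it mode 0. The curve, $L_R$, $\Phi_k$ and $\omega_R$ now refer to the other $n$ modes. For an orthonormal basis $(v,u)$ of $\Pi_0$, put

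$$H(\sigma)=B_R(\sigma;X(v))+B_R(\sigma;X(u)).$$

This is the squared distance from $X$ to $\Pi_0\otimes L_R(\sigma)$, so it does not depend on the basis. We have

$$q_R(X)\ \ge\ \min_{(v,u)}\{q_R(X(v))+q_{R-1}(X(u))\}\ \ge\ \min_{|\sigma|\le\omega_R}H(\sigma)\ \ge\ q_R(X).\tag{11}$$

For the first inequality, take any solution within the planes and choose $u$ orthogonal to its first column in mode 0. Then $Y(u)$ has at most $R-1$ terms. For the second, use $(A_n)$ to choose $\sigma$ with $q_R(X(v))=B_R(\sigma;X(v))$, and apply Lemma 2(ii) to $X(u)$. The third follows from (2). So equality holds throughout, which proves (3) at order $n+1$.

To prove $(A_{n+1})$ we locate the minimum of $H$. By scaling, reflection and continuity, assume $|c|=1$ and $0<\varphi<\pi/2$. The basis $(x_0,y_0)$ gives

$$H(\sigma)=\cos^2\!\gamma_0\,B_R(\sigma,\varphi)+\sin^2\!\gamma_0\,B_R(\sigma,\varphi-\pi/2).$$

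By (9), $H(-\sigma)-H(\sigma)=e_0\kappa(\sigma)\sin2\varphi\ge0$ on $[0,\omega_R]$, so we may restrict to that interval. By (10),

$$H'=\tfrac12\mu D,\qquad D=\sin\delta-e_0\sin\sigma_0,\qquad \sigma_0:=2\varphi-\Phi_R-\Phi_{R-1}\in(-\pi,\pi).$$

At the endpoints, $D(0)=-e_0\sin2\varphi<0$ and $D(\omega_R)=\sin\delta+e_0\sin(2\varphi+\delta)>0$. Starting from a minimizer of $H$, move right if $D<0$ and left if $D>0$, until $D$ vanishes. Since $\mu\ge0$, this does not increase $H$. Hence the minimum is attained at an interior zero of $D$.

At that point $e_0\sin\sigma_0=\sin\delta>0$, so $\sigma_0\in(0,\pi)$. Also $\Phi_R+\frac12(\sigma_0-\delta)=\varphi$. Thus $\sigma_0,\dots,\sigma_n,\delta$ solve (4) for the $n+1$ modes. In these frames, $H$ is the sum of $X_S^2$ over all $S$ with $|S\setminus\{0\}|\ge R$. This differs from $\sum_{|S|\ge R}X_S^2$ only by terms with $|S|=R$, which vanish. So this solution of (4) has value $q_R(X)$. By Lemma 1(iv), it is the required point of the curve for $n+1$ modes. This proves $(A_{n+1})$.

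**Step 5: Arbitrary loadings.** Theorem 2 is now proved for distinct positive $e_j$. Both sides of (3) are continuous in the $\gamma_j$, so (3) holds in general. For (b), approximate the $e_j$ by distinct positive values and take a convergent subsequence of the solutions of (4). The limit has $\sin\delta\le e_j<1$, solves (4), and has value $q_R(X)$. By Step 1, no solution has a smaller value. ∎

*Proof of Corollaries 2a and 2b:* Let $f(t)=\bigotimes_j(\cos\gamma_j\,x_j+t\sin\gamma_j\,y_j)$, so that $X=\operatorname{Re}(cf(i))$. Since $\arg(i-t)$ ranges over $(0,\pi)$ and $N\ge2$, there are distinct real $t_1,\dots,t_N$ for which $c\prod_r(i-t_r)$ is purely imaginary. Interpolation writes $f(i)$ as a combination of the $f(t_r)$, plus $\prod_r(i-t_r)$ times the leading coefficient of $f$. Hence $X$ is a real combination of the $f(t_r)$, and $\operatorname{rank}(X)\le N$.

In particular, $q_R$ vanishes on pair arrays of order at most $R$. So (3) reduces to $q_{N-1}(X)=\min_uq_{N-2}(X(u))$, and iteration gives the formula in Corollary 2a. The minimum is over a compact set of nonzero vectors, so it is positive and the rank is exactly $N$.

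Corollary 2b is trivial for $R=0$ and $R\ge N$. Otherwise it follows from (3) by induction on $N$. ∎

## 5. FROM THE INFIMUM TO THE DEGENERACY

Equality in (3) is available in every mode, and this determines the form of every limit of a minimizing sequence.

> *Lemma 3:* Let $X$ be a pair array of order $N$, and let $2\le R\le N-1$. Consider a sequence of $R$-factor arrays $Y\to Y^*$ with $\|X-Y^*\|^2=q_R(X)$. Suppose the $r$th term is a multiple of $\bigotimes_j\hat a_{jr}$, where the $\hat a_{jr}\in\Pi_j$ are unit vectors converging to $a^*_{jr}$. Then there are aligned frames such that $a^*_{jr}=\pm v_j$ for all $j$ and $r$, $\ell_R=0$, and $Y^*=\sum_{k<R}\ell_kW_k$.

*Proof.* Put $E=X-Y^*$. We first show, by induction on $N$, that in each mode the $a^*_{jr}$ agree up to sign, and that in the resulting frames $X_S=0$ whenever $|S|=R$. Once the directions agree, we have

$$Y^*_S=0\quad\text{for }|S|\ge R.\tag{12}$$

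To see this, assign a different mode of $S$ to each term, contract in that mode with a unit vector of the plane orthogonal to the term's column, and pass to the limit.

Let $N=R+1$. Choose a mode $k$ and match the other $R$ modes with the $R$ terms in any way. If mode $j$ is matched with term $r$, let $u_j\in\Pi_j$ be a unit vector orthogonal to $a^*_{jr}$. The same limiting argument shows that contraction with these $u_j$ annihilates $Y^*$. By Corollary 2a, the corresponding contraction of $E$ has squared length at least $q_R(X)=\|E\|^2>0$.

Therefore $E$ has rank one, with factor $u_j$ in each mode $j\ne k$. Since $k$ and the matching were arbitrary, the factor of $E$ in any mode $j$ is orthogonal to every $a^*_{jr}$. So the directions agree, and $E$ is a multiple of $u_1\otimes\dots\otimes u_N$. By (12), $X_S=E_S=0$ for $|S|=R$.

Now let $N>R+1$. In any mode $j$, take the frame with $v=a^*_{j1}$. Then $Y^*(u)$ is a limit of $(R-1)$-factor arrays, so by (3)

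$$q_R(X)=\|E(v)\|^2+\|E(u)\|^2\ge q_R(X(v))+q_{R-1}(X(u))\ge q_R(X).$$

Hence $\|E(v)\|^2=q_R(X(v))$, and the induction hypothesis applies to the sequence $Y(v)$. The directions agree in every mode other than $j$, and $X_S=0$ when $|S|=R$ and $j\notin S$. Varying $j$ completes the induction.

Apply (6) to two sets of size $R$ that differ by exchanging modes $j$ and $k$. This gives $\delta_j\equiv\delta_k\pmod\pi$, so the frames are aligned and $\ell_R=0$. Finally, (12) and Corollary 2b give

$$q_R(X)=\sum_{|S|<R}E_S^2+\sum_{|S|\ge R}X_S^2\ \ge\ \sum_{|S|<R}E_S^2+q_R(X).$$

So $Y^*_S=X_S$ for $|S|<R$. ∎

The next lemma shows that every nearly optimal solution, also for perturbed data, is a divided difference whose nodes are close together.

> *Lemma 4:* Let $X$ and $R$ be as in Lemma 3. There is a constant $K$ such that, whenever $\|X'-X\|\le1/K$, every $R$-factor solution for $X'$ with excess $\varepsilon\le1/K$ has the form
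> $$T_r=\frac{\Gamma(t_r)}{\prod_{s\ne r}(t_r-t_s)},\qquad\Gamma(t)=b_1(t)\otimes\dots\otimes b_N(t).$$
> Here the $t_r\in[-1,1]$ are distinct, the $b_j$ are vector polynomials of degree at most $2R$ with coefficients of norm at most $K$, $\|b_j(t_r)\|\ge1/K$, and $V\le K\varepsilon$.

*Proof.* Suppose not, and take a counterexample for each $K=1,2,\dots$. Along this sequence $X'\to X$ and $\varepsilon\to0$. It suffices to obtain the stated form, with one constant, along a subsequence. We suppress the sequence index and pass to subsequences freely.

*Coordinates.* By continuity, $\|X-Y\|^2\to q_R(X)$, so we may assume $Y\to Y^*$. The solutions projected onto the planes are also minimizing, and by Pythagoras they have the same limit. None of their terms vanishes from some point on, because $q_{R-1}(X)>q_R(X)$. Applying Lemma 3 to them, we can write the original terms as

$$T_r=\lambda_r\bigotimes_j(\tilde v_j+t_{jr}\tilde u_j+n_{jr}),\qquad t_{jr}\to0,\quad n_{jr}\perp\Pi_j .$$

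Since $Y\to\sum_{k<R}\ell_kW_k$, for $|S|<R$ and any mode $l\notin S$ we have

$$\sum_r\lambda_r\prod_{j\in S}t_{jr}\to\ell_{|S|},\qquad\sum_r\lambda_rn_{lr}\prod_{j\in S}t_{jr}\to0 .$$

Let $A$ be a nonempty set of terms, and let $\iota$ assign distinct modes to the terms outside $A$. Put

$$w_r=\lambda_r\prod_{s\notin A}\big(t_{\iota(s),r}-t_{\iota(s),s}\big),$$

which vanishes for $r\notin A$. Expanding the product and using $t_{js}\to0$, we obtain, for $l$ outside the image of $\iota$,

$$\sum_{r\in A}w_r\to\ell_{R-|A|},\qquad\sum_{r\in A}w_rn_{lr}\to0 .\tag{13}$$

Take $A=\{r\}$. Then $w_r\to\ell_{R-1}$, which is nonzero by (8). As $\iota$ is arbitrary, eventually $t_{jr}\ne t_{js}$ for all $j$ and all $r\ne s$. Use $t_r=t_{1r}$ as nodes, and define functions on them by

$$h(t_r)=\lambda_r\prod_{s\ne r}(t_r-t_s),\qquad g_{js}(t_r)=\frac{t_{jr}-t_{js}}{t_r-t_s}\ \ (r\ne s),\qquad n_j(t_r)=n_{jr}.$$

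Note that $g_{1s}=1$. For $j\ne1$, compare two assignments that differ only at $s$, where they take the values $j$ and $1$. This gives $g_{js}(t_r)\to1$. It follows that $h(t_r)\to\ell_{R-1}$, and (13) also gives $n_j(t_r)\to0$.

*Bounded interpolation.* Call a sequence of functions *tame on $A$* if its divided differences on all nonempty subsets of $\{t_r:r\in A\}$ are bounded. By Leibniz's rule, products of tame functions are tame. So are quotients, provided the values of the denominator stay away from zero.

We claim that $h$, every $n_j$, and every $g_{js}$ with $s\notin A$ are tame on $A$. This has been shown for $|A|=1$. Suppose it holds for smaller sets, and consider

$$M_\iota=h\prod_{s\notin A}g_{\iota(s),s}.$$

It is tame on the proper subsets of $A$. Its divided difference on all of $A$ is $\sum_{r\in A}w_r$, which is bounded by (13). So $M_\iota$ is tame on $A$, and its values tend to $\ell_{R-1}\ne0$.

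Dividing two such functions whose assignments differ only at $s$, as above, shows that $g_{js}$ is tame on $A$. Hence so is $h$. Next choose $\iota$ avoiding mode $j$. The second limit in (13) shows in the same way that $M_\iota n_j$ is tame on $A$, and hence so is $n_j$. This proves the claim.

For $s\notin A$, the divided difference of $t_r\mapsto t_{jr}$ on $A\cup\{s\}$ equals that of $g_{js}$ on $A$, so it too is bounded. Let $h(t)$ and $a_j(t)$ be the polynomials of degree less than $R$ that interpolate $h(t_r)$ and $\tilde v_j+t_{jr}\tilde u_j+n_{jr}$. By Newton's formula their coefficients are bounded. Taking $b_1=ha_1$ and $b_j=a_j$ for $j\ge2$ gives everything except the bound on $V$.

*The cost of separating the nodes.* We may assume that $h$, $a_j$ and $\Gamma$ converge to polynomials $h^*$, $a_j^*$ and $\Gamma^*$. Then $h^*(0)=\ell_{R-1}$. Since $t_{jr}\to0$ and $g_{js}(t_r)\to1$, the projection of $a_j^*(t)$ onto $\Pi_j$ is $\tilde v_j+(t+O(t^2))\tilde u_j$. Therefore

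$$\langle W_k,\Gamma^*(t)\rangle=\ell_{R-1}P_kt^k+O(t^{k+1}).$$

The limiting residual is $E=X-Y^*=\sum_{k>R}\ell_kW_k$. By (8), the coefficient $\Gamma^*_{R+1}$ of $t^{R+1}$ satisfies

$$\langle E,\Gamma^*_{R+1}\rangle=P_{R+1}\ell_{R-1}\ell_{R+1}=-|c|^2P_{R+1}\cos^2\delta<0 .$$

By (2), $\|X'-\Gamma_{R-1}\|^2\ge q_R(X')$. Using (1) and $V\to0$, we conclude that

$$\begin{aligned}
\varepsilon&\ge\|X'-Y\|^2-\|X'-\Gamma_{R-1}\|^2\\
&=-\langle2X'-Y-\Gamma_{R-1},\,Y-\Gamma_{R-1}\rangle\\
&=V\big(|c|^2P_{R+1}\cos^2\delta+o(1)\big).
\end{aligned}$$

This is the required bound on $V$, and it gives the contradiction. ∎

*Proof of Theorem 1:* Take one $K$ that serves in Lemma 4 for all $R=2,\dots,N-1$. Let $U$ be a ball about $X$ of radius at most $1/K$ on which $q_{N-1}>0$. The constants below depend only on $X$ and $K$.

(a) The nodes are distinct and $R\ge2$, so $V>0$. Since $V\le K\varepsilon$, no solution has excess zero.

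(b) We have $|t_r-t_s|\le\sqrt{2K\varepsilon}$ and $\|\Gamma(t_r)\|\ge K^{-N}$. This gives the lower bound.

For sharpness, apply Lemma 4 to a minimizing sequence for $X'$. Along a subsequence, the $b_j$ converge and all nodes tend to one point $t_0$. By (1), the Taylor coefficient of order $R-1$ of the limiting $\Gamma$ at $t_0$ has squared distance $q_R(X')$ from $X'$. Form the divided difference of this $\Gamma$ at the nodes $t_0+\eta\,(r-\frac{R+1}2)$, and let $\eta\downarrow0$. By (1), its excess is $\varepsilon=O(\eta^2)$. Its terms have norm $O(\eta^{1-R})=O(\varepsilon^{-(R-1)/2})$.

(c) Column $r$ in mode $j$ is a multiple of $b_j(t_r)$. The angle between $b_j(t_r)$ and $b_j(t_s)$ is $O(\sqrt\varepsilon)$, so their cosine is $1-O(\varepsilon)$, which is positive for small $\varepsilon$. The product over the modes of the cosines between columns $r$ and $s$ is the cosine between $T_r$ and $T_s$. Its sign is therefore that of

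$$\prod_{l\ne r}(t_r-t_l)\prod_{l\ne s}(t_s-t_l).$$

When the nodes are numbered in increasing order, this sign is $(-1)^{r-s}$. ∎

*Proof of the Corollary:* A mode whose fibers span only a line can be deleted without affecting the rank or the existence of best fits. After such deletions we may assume $N\ge3$, since otherwise the rank is at most 2.

By Proposition 1.1 of Buczyński and Landsberg (2014), a limit of complex arrays of rank at most 2 that has no such mode has one of the forms

$$\bigotimes_ja_j+\bigotimes_ja_j'\qquad\text{or}\qquad\sum_ja_1\otimes\dots\otimes a_j'\otimes\dots\otimes a_N,$$

where $a_j,a_j'$ are linearly independent complex vectors for every $j$.

In the first form, the two terms are unique by the theorem of Kruskal (1977), applied after grouping the modes into three. Complex conjugation therefore fixes both terms or exchanges them. So either $X$ has real rank 2, or $X$ is a pair array and Theorem 1 and Corollary 2a apply.

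In the second form, a contraction in mode $j$ has rank at most one exactly when the contracting vector annihilates $a_j$. The line through $a_j$ is thus invariant under conjugation, and we may take $a_j$ real. Taking real parts, we may take $a_j'$ real as well. Then $X$ is the coefficient of $t$ in $\bigotimes_j(a_j+ta_j')$, so $q_R(X)=0$ for $R\ge2$ by (2). This value cannot be attained when $R<\operatorname{rank}(X)$. ∎
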